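\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}{Lemma}
\renewcommand{\thelemma}{A.\arabic{lemma}}
\theoremstyle{definition}
\newtheorem*{remark}{Remark}

\newcommand{\bfX}{\mathbf{X}}
\newcommand{\bfY}{\mathbf{Y}}
\newcommand{\bbE}{\mathbb{E}}
\newcommand{\bbP}{\mathbb{P}}
\newcommand{\bbR}{\mathbb{R}}
\newcommand{\calU}{\mathcal{U}}
\newcommand{\calE}{\mathcal{E}}
\newcommand{\calI}{\mathcal{I}}
\newcommand{\calA}{\mathcal{A}}
\newcommand{\ii}{\mathrm{i}}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\arccosh}{arccosh}

\title{Bandwidth Test and Selection for Banded Precision Matrices\\ from One or Finitely Many Observations}
\author{Claude}
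\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Guarantees for selecting the bandwidth of a $p\times p$ precision matrix usually require a diverging sample size $n$ that exceeds the bandwidth, or else entries that vary smoothly along the band. We show that neither is needed. Suppose that the eigenvalues lie in $[1,\kappa]$, that at least a fixed fraction of the entries on the outermost diagonal are nonzero, and that these nonzero entries are at least $\beta$ in magnitude. Then bandwidths up to a multiple of $\log p$ can be selected consistently from a \emph{single} Gaussian observation. The dimension required is doubly exponential in $1/\beta$ for one observation, and drops to $\beta^{-4+o(1)}$ for two. For every fixed $n$, we then find the exact critical signal,
\[
\beta_n=\frac{\kappa-1}{2\,T_n\{(\kappa+1)/(\kappa-1)\}},
\]
where $T_n$ is the Chebyshev polynomial. Above $\beta_n$, bandwidths up to a power of $p$ can be selected. Below $\beta_n$, if the required fraction is a small constant, no method can go beyond order $\log p$. This determines the necessary sample size to the last observation. A proper prior attains the consistency results, and it yields consistent Bayes factors for the one-sample and two-sample bandwidth tests.
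\end{abstract}

Key words: Precision matrix; Bandwidth selection; Beta-min condition; Incidental parameters; Phase transition; Bayes factor.

\section{Introduction}

Banded precision matrices are a standard model for high-dimensional data with ordered variables (Bickel and Levina, 2008). A Gaussian vector whose precision matrix has bandwidth $k$ is an autoregression of order $k$, in which the coefficients and the innovation variance may change at every coordinate. The bandwidth is therefore one integer shared by $p$ otherwise unrelated regressions, and a large dimension $p$ might make up for a small sample size $n$. This paper asks how far that compensation can go.

On the frequentist side, An, Guo and Liu (2014) and Cheng, Zhang and Zhang (2017) constructed bandwidth tests that are consistent as $n\wedge p\to\infty$. The former allow $k\le n-4$, and the latter $k=O(\sqrt{n/\log p})$. Yu and Bien (2017) recovered a separate bandwidth for each row, also with a growing sample. Zhang and Wu (2012) and Ding and Zhou (2020) treated order selection and bandedness tests for a single trajectory, but under local stationarity, so that nearby coordinates act as replicates.

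On the Bayesian side, Banerjee and Ghosal (2014) and Lee and Lee (2017) obtained posterior convergence rates for a given bandwidth. Lee and Lin (2018) proved selection consistency, together with the consistency of Bayes factors for one-sample and two-sample tests. They assume $\log p=o(n)$, a bandwidth of at most a fraction of $n$, and a beta-min condition. That condition carries no factor of $\log p$, because evidence accumulates across rows. This observation is our starting point.

When $n$ is fixed, the problem is of Neyman--Scott type (Neyman and Scott, 1948). There are about $p(k+1)$ nuisance parameters, and none of them can be estimated. If $k\ge n$, they outnumber the data and the regressions fit without residual. Related work avoids this situation. To learn a common graph from heterogeneous samples, Tran, Abramenko and Jung (2017) use i.i.d.\ blocks longer than three times the degree, while Zhang, Zheng and Honorio (2020) take the precision matrices to be random perturbations of a common one. Kong and Valiant (2018) and Lu (2026) estimate functionals of one regression with more covariates than observations by approximating the inverse covariance, and their sample sizes grow polynomially with the number of covariates.

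We make three contributions. First, the bandwidth can be selected consistently from one observation, with no smoothness along the band (Theorem \ref{thm:one}). The price is a dimension that is doubly exponential in the inverse signal, and this price is unavoidable (Theorem \ref{thm:price}). Second, for every fixed $n$ we locate the exact value of the beta-min constant at which the largest selectable bandwidth jumps from order $\log p$ to a power of $p$ (Theorem \ref{thm:threshold}). Third, the conclusions of Lee and Lin (2018) on posterior consistency and Bayes factors hold in these regimes for a suitable proper prior (Theorem \ref{thm:bayes}). We know of no earlier published consistency result for an arbitrarily varying band with $n\le k$.

Section 2 sets up the model, the assumptions and the selection procedure. Section 3 states the results, and Section 4 discusses their limits. Appendix 1 contains two approximation lemmas, and Appendix 2 contains the proofs.

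\section{Preliminaries}

\subsection{Notations}

We write $\|\cdot\|$ for the Euclidean norm and $e_j$ for the $j$th unit vector. The transpose $v^T$ involves no conjugation, even when $v$ is complex. Total variation distance is denoted by $\mathrm{TV}$, and $T_n(x)=\cosh(n\arccosh x)$ for $x\ge1$. The symbol $\sigma$ always denotes a sign $\pm1$. Unless stated otherwise, $c$ and $C$ are positive constants that depend only on the quantities $n,\kappa,\beta,\theta$ below and may change from line to line.

\subsection{Gaussian Models}

We observe the $n\times p$ matrix $\bfX$ with rows
\[
X_1,\ldots,X_n\overset{i.i.d.}{\sim}N_p(0,\Omega^{-1}),
\]
where $n\ge1$ is fixed. The bandwidth of $\Omega$ is the least $k$ such that $\Omega_{jl}=0$ whenever $|j-l|>k$.

Write the modified Cholesky decomposition as $\Omega=(I-A)^TD^{-1}(I-A)$, with $A=(a_{jl})$ and $D=\mathrm{diag}(d_j)$. Then $A$ also has bandwidth $k$. For $l\ge k\vee1$, the regression of coordinate $j$ on its $l$ predecessors coincides with its regression on all of them. Hence the covariance matrix $\Sigma_{j,l}$ of the window $(j-l,\ldots,j)$ satisfies
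\begin{equation}\label{corner}
(\Sigma_{j,l}^{-1})_{1,l+1}=-a_{j,j-l}/d_j=\Omega_{j-l,j},\qquad l\ge k\vee 1 .
\end{equation}

\subsection{Assumptions}

Fix $\kappa>1$, $0<\beta\le(\kappa-1)/2$ and $0<\theta\le1/2$. Let $\calU_k$ be the set of precision matrices of bandwidth $k$ that satisfy the following conditions. Only the first applies when $k=0$.

\smallskip\noindent
{\bf (A1)} The eigenvalues of $\Omega$ lie in $[1,\kappa]$.\\
{\bf (A2)} Each entry $\Omega_{j-k,j}$, $k<j\le p$, is either zero or at least $\beta$ in absolute value.\\
{\bf (A3)} At least $\theta(p-k)$ of these entries are nonzero.
\smallskip

Condition (A1) is the usual bounded eigenvalue condition, after a change of scale. It bounds all off-diagonal entries by $(\kappa-1)/2$, and it places the spectrum of every window covariance in $\calI=[1/\kappa,1]$. Condition (A2) is a beta-min condition. Unlike that of Lee and Lin (2018), it concerns the outermost diagonal only, and its level is a constant because $n$ is. Condition (A3) makes the bandwidth a property shared by many rows. Nothing is assumed about signs or about how the entries vary with $j$.

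The sets $\calU_k$ are compact. They are nonempty for $k<p$, since one may link independent pairs of coordinates at distance $k$ by the precision matrix
\begin{equation}\label{pair}
\begin{pmatrix}\bar\kappa&\beta\\ \beta&\bar\kappa\end{pmatrix},\qquad \bar\kappa=\frac{\kappa+1}{2},
\end{equation}
and so fill at least half of the $k$th diagonal. Given an upper bound $R<p$ on the bandwidth, the minimax error is
\[
\calE(p,R)=\inf_{\widehat k}\ \max_{0\le k\le R}\ \sup_{\Omega\in\calU_k}\bbP_\Omega(\widehat k\ne k).
\]

\subsection{Selection Procedure}

For a $w\times w$ covariance matrix $\Sigma$ with $w\ge2$, put $\omega=(\Sigma^{-1})_{1w}$. We call a real function $S$ of $n$ independent $N_w(0,\Sigma)$ vectors a \emph{window statistic of cost $V$} if, for every $\Sigma$ with spectrum in $\calI$,
\[
\bbE S^2\le V,\qquad |\bbE S|\le\theta/4\ \text{ when }\omega=0,\qquad \bbE S\ge1\ \text{ when }|\omega|\ge\beta .
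\]
Let $\bar S_l$ be the average of such a statistic over the $p-l$ windows of length $l+1$. Motivated by \eqref{corner}, we select
\begin{equation}\label{selector}
\widehat k=\max\{1\le l\le R:\ \bar S_l>\theta/2\},\qquad \max\emptyset=0 .
\end{equation}

Our main window statistics rest on one identity. Let $X_i\sim N_w(0,\Sigma)$ be independent, and let $t_i\ge0$ and $v_i\in\mathbb C^w$. Set
\[
W=\exp\Big(-\frac12\sum_{i=1}^n t_i\|X_i\|^2\Big),\qquad G=\sum_{i=1}^n v_i^TX_i .
\]
Weighting by $W$ changes the covariance of $X_i$ into $\Sigma(I+t_i\Sigma)^{-1}$. Consequently
\begin{equation}\label{tilt}
\frac{\bbE (WG^{2j})}{(2j-1)!!}=\zeta^j\prod_{i=1}^n\det(I+t_i\Sigma)^{-1/2},
\qquad
\zeta=\sum_{i=1}^n v_i^T\Sigma(I+t_i\Sigma)^{-1}v_i .
\end{equation}
Thus, up to a positive weight, every polynomial in the complex number $\zeta$ has an unbiased estimator, however small $n$ is. Under (A2), we can arrange that zero and nonzero entries place $\zeta$ in separated regions of the plane, which a polynomial can tell apart.

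\section{Main Results}

\subsection{Bandwidth Selection Consistency from a Single Observation}

The first theorem holds for every positive signal, and its selector uses only $X_1$.

\begin{theorem}\label{thm:one}
For every $n\ge1$ and all $\kappa,\beta,\theta$ as above, there is $c>0$ such that $\calE(p,R)\le p^{-1/2}$ for all $R\le c\log p$ and all large $p$. The bound is attained by a selector of the form \eqref{selector}.
\end{theorem}

In time series terms, the order of a Gaussian autoregression can be recovered from one path even though its coefficients and variance change arbitrarily, subject to (A1)--(A3), at every step.

\begin{remark}
If $R=o(\log p)$, the constants need not be known. The classes with eigenvalues in $[1/m,m]$ and $\beta=\theta=1/m$ increase with $m$, and Theorem \ref{thm:one} applies to each of them after rescaling. It suffices to let $m$ grow slowly with $p$.
\end{remark}

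\begin{remark}
For $n=1$, the gap in (A2) cannot be dropped. Let $\phi$ be uniform on $[0,2\pi)$, and define $a,b$ by $a+b=1$ and $a-b=1/\kappa$. The two random covariance matrices
\[
aI_2+b\begin{pmatrix}\cos\phi&\sin\phi\\ \sin\phi&-\cos\phi\end{pmatrix}
\qquad\text{and}\qquad (a+b\cos\phi)I_2
\]
give one observation the same characteristic function, $\bbE\exp\{-(a+b\cos\phi)\|\xi\|^2/2\}$. The first has off-diagonal precision entry $-(\kappa-1)\sin(\phi)/2$. With independent pairs of this kind, bandwidths $0$ and $1$ are exactly indistinguishable, although a positive fraction of the entries are large.
\end{remark}

We next measure the cost of having only one observation. Let $p^*(\beta)$ be the least integer such that $\calE(p,R)\le1/4$ for all $p\ge p^*(\beta)$.

\begin{theorem}\label{thm:price}
Fix $n$, $\kappa$, $R\ge1$ and $\theta\le1/4$, and let $\beta\to0$. If $n=1$, then
\[
\Big\{\frac\pi4-o(1)\Big\}\frac{\kappa-1}{\beta}\ \le\ \log\log p^*(\beta)\ \le\ \Big\{\frac\pi2+o(1)\Big\}\frac{\kappa-1}{\beta}.
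\]
If $n\ge2$, then $p^*(\beta)=\beta^{-4+o(1)}$.
\end{theorem}

\subsection{Exact Threshold for a Fixed Sample Size}

Whether the range $R\le c\log p$ in Theorem \ref{thm:one} can be enlarged depends on the signal. With $\rho=(\sqrt\kappa-1)/(\sqrt\kappa+1)$, define
\[
\beta_n=\frac{\kappa-1}{2\,T_n\{(\kappa+1)/(\kappa-1)\}}=\frac{(\kappa-1)\rho^n}{1+\rho^{2n}} .
\]

\begin{theorem}\label{thm:threshold}
Let $n\ge1$ and $\kappa>1$.
\begin{itemize}
\item[(i)] If $\beta>\beta_n$, there is $c>0$ such that $\calE(p,R)\le p^{-1/2}$ for all $R\le p^c$ and all large $p$. The bound is attained by a selector of the form \eqref{selector}.
\item[(ii)] If $\beta<\beta_n$ and $\theta\le1/\{40(n+1)\}$, there is $C$ such that, for $C\log p\le k\le p/16$,
\[
\inf_{0\le\varphi\le1}\Big\{\sup_{\Omega\in\calU_{k-1}}\bbE_\Omega\varphi(\bfX)+\sup_{\Omega\in\calU_k}\bbE_\Omega\big(1-\varphi(\bfX)\big)\Big\}\longrightarrow1
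\]
as $p\to\infty$. In particular, $\calE(p,R)\ge1/2-o(1)$ whenever $R\ge C\log p+1$.
\end{itemize}
\end{theorem}

Since $\beta_n$ decreases in $n$, the two parts immediately give the sample complexity as an exact integer.

\begin{corollary}
Suppose that $R/\log p\to\infty$ and $R=p^{o(1)}$. Let $\beta\notin\{\beta_1,\beta_2,\ldots\}$, put
\[
n^*=1+\left\lfloor\frac{\arccosh\{(\kappa-1)/(2\beta)\}}{\arccosh\{(\kappa+1)/(\kappa-1)\}}\right\rfloor ,
\]
and let $\theta\le1/(40n^*)$. Then $\calE(p,R)\to0$ if and only if $n\ge n^*$.
\end{corollary}

For $\kappa=4$, the first critical values are about $0.900$, $0.329$, $0.111$ and $0.037$. At $\beta=0.2$, three observations suffice throughout this range of bandwidths, and two do not.

\begin{remark}
The factor $1/T_n\{(\kappa+1)/(\kappa-1)\}$ is the classical error bound for $n$ steps of the conjugate gradient method (Saad, 2003). Identity \eqref{tilt} suggests why it appears. A large $t_i$ exposes $\Sigma^{-1}$, but makes the weight exponentially small in the window length $w$. Values $t_i$ of order $1/w$ have only a polynomial cost, and $n$ of them give access to $\Sigma,\ldots,\Sigma^n$. Part (ii) shows that no procedure does better at subexponential cost.
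\end{remark}

Pairing polynomial approximation with moment-matched priors is a well-known strategy (Lepski, Nemirovski and Spokoiny, 1999; Cai and Low, 2011), and Kong and Valiant (2018) applied it to inverse covariance functionals. Here matching moments is only the first step, because discrepancies that are polynomially small in $k$ accumulate over many windows. We cancel them up to an exponentially small error by randomizing the multiplicities of the eigenvalues inside each window (Lemma \ref{lem:block}).

\subsection{Consistency of One-Sample and Two-Sample Bandwidth Tests}

As in Lee and Lin (2018), we give $k$ the uniform prior on $\{0,\ldots,R\}$. Given $k$, we draw $\Omega$ from a probability measure $\Pi_k$ on $\calU_k$. For $0\le k^\star<R$, the Bayes factor for $H_0:k\le k^\star$ against $H_1:k>k^\star$ is
\[
B_{10}(\bfX)=\frac{\pi(k>k^\star\mid\bfX)}{\pi(k\le k^\star\mid\bfX)}\cdot\frac{k^\star+1}{R-k^\star}.
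\]
For independent samples $\bfX$ and $\bfY$ of size $n$ with bandwidths $k_1$ and $k_2$, the Bayes factor for $H_0:k_1=k_2$ against $H_1:k_1\ne k_2$ is
\[
B_{10}(\bfX,\bfY)=\frac{\sum_{k_1\ne k_2}\pi(k_1\mid\bfX)\,\pi(k_2\mid\bfY)}{R\sum_{k}\pi(k\mid\bfX)\,\pi(k\mid\bfY)} .
\]

\begin{theorem}\label{thm:bayes}
Let $n\ge1$ and let $c>0$ be small enough. Suppose that $R\le c\log p$, or that $\beta>\beta_n$ and $R\le p^c$. Then there are priors $\Pi_0,\ldots,\Pi_R$, not depending on the data, such that for all large $p$,
\[
\max_{k_0\le R}\ \sup_{\Omega\in\calU_{k_0}}\bbE_\Omega\,\pi(k\ne k_0\mid\bfX)\le p^{-1/5}.
\]
In both testing problems, with true matrices in $\bigcup_{k\le R}\calU_k$, we have $B_{10}=O_P(p^{-1/10})$ under $H_0$ and $B_{10}^{-1}=O_P(p^{-1/10})$ under $H_1$.
\end{theorem}

Hence the equality of two bandwidths can be tested consistently from one observation of each population. In the setting of Theorem \ref{thm:threshold}(ii), no prior makes the posterior uniformly consistent, since the posterior mode is itself a selector.

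\section{Discussion}

These results describe what the data contain, and they are not recommendations for practice. The constants in our selectors can be very large, as Theorem \ref{thm:price} shows they must be for $n=1$. The priors in Theorem \ref{thm:bayes} are least favorable priors and have no closed form. A tractable prior with the same properties would be valuable.

Several questions remain open. We have not determined the best exponent in Theorem \ref{thm:threshold}(i), the behavior at $\beta=\beta_n$, or the constant between $\pi/4$ and $\pi/2$ in Theorem \ref{thm:price}. Our positive results cover outermost diagonals without zeros, but our lower bounds use diagonals that contain zeros. The threshold may be smaller if every outermost entry is known to be nonzero.

\appendix
\section*{Appendix 1: Two approximation lemmas}

Let $u(x)=(2/x-\kappa-1)/(\kappa-1)$, which maps $\calI$ onto $[-1,1]$. Put $\epsilon_n=2\beta_n/(\kappa-1)$. The first lemma solves the extremal problem behind $\beta_n$ from both sides. Its construction follows Bernstein's classical treatment of weighted Chebyshev problems (see Akhiezer, 1956).

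\begin{lemma}\label{lem:extremal}
For each sign $\sigma$, the following hold.
\begin{itemize}
\item[(a)] There is a real polynomial $P_\sigma$ of exact degree $n$ such that
\[
\sigma u\le\sigma P_\sigma\le(1-\epsilon_n^2)\sigma u+\epsilon_n\quad\text{on }\calI .
\]
The leading coefficients of $P_+$ and $P_-$ have the same sign.
\item[(b)] There are probability measures $\nu_\sigma^0$ and $\nu_\sigma^1$ on $\calI$, with at most $n+2$ atoms each and with the same moments of orders $1,\ldots,n$, such that $\int u\,d\nu_\sigma^0=0$ and $\int u\,d\nu_\sigma^1=\sigma\epsilon_n$.
\end{itemize}
\end{lemma}

\begin{proof}
Put $r=\rho^n$, so that $\epsilon_n=2r/(1+r^2)$. The map $x(z)=(1-\rho z)(1-\rho/z)/(1+\rho)^2$ sends the unit circle onto $\calI$. Polynomials of degree $n$ in $x$ correspond to Laurent polynomials of degree $n$ that are invariant under $z\mapsto1/z$. Define
\[
b=\frac{z-\rho}{1-\rho z},\qquad g=\frac{b-\sigma r}{1-\sigma rb},\qquad \Theta=\sigma z^ng .
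\]
Each has modulus one on the circle and turns into its reciprocal under $z\mapsto1/z$. The function $(b+1/b)/2$ is affine in $1/x$ and equals $\pm1$ at $z=\pm1$, so it is $u$. It follows that
\begin{equation}\label{factor}
(1+r^2)(1-\sigma\epsilon_nu)=(1-\sigma rb)(1-\sigma r/b).
\end{equation}

(a) Set
\[
P_\sigma=u+\frac{\sigma\epsilon_n}{2}(1-\sigma\epsilon_nu)\Big(1-\frac{\Theta+1/\Theta}{2}\Big).
\]
The last factor lies in $[0,2]$ on the circle, which gives the two inequalities. With $F(z)=z^n(b-\sigma r)^2/b$, identity \eqref{factor} gives
\[
P_\sigma=\Big(1-\frac{\epsilon_n^2}{2}\Big)u+\frac{\sigma\epsilon_n}{2}-\frac{\epsilon_n\{F(z)+F(1/z)\}}{4(1+r^2)} .
\]
Apart from $0$ and $\infty$, the only possible poles are simple ones at $\rho$ and $1/\rho$. As $z\to\rho$,
\[
bP_\sigma\to\frac12\Big(1-\frac{\epsilon_n^2}{2}\Big)-\frac{\epsilon_n(r^3+1/r)}{4(1+r^2)}=0 .
\]
So the pole at $\rho$ cancels, and by symmetry so does the pole at $1/\rho$. As $z\to\infty$, we have $F(z)/z^n\to-\rho(1/\rho+\sigma r)^2<0$. Thus $P_\sigma$ is an invariant Laurent polynomial of degree $n$, and its top coefficient is positive for both signs.

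(b) For $|s|<1$, let $\nu_s$ be the image under $x(z)$ of the positive measure
\[
\re\Big(\frac{1+s\Theta}{1-s\Theta}\Big)|g'|\frac{|dz|}{2\pi}=\Big(1+2\sum_{m\ge1}s^m\re\Theta^m\Big)|g'|\frac{|dz|}{2\pi}
\]
on the circle. Both $g$ and $b$ are automorphisms of the disc. Integration against $|g'||dz|/2\pi$ therefore evaluates a harmonic function at the zero of $g$, and integration against $|b'||dz|/2\pi$ evaluates it at $\rho$.

For $0\le j\le n$ and $m\ge1$, the function $x^j\Theta^m$ is holomorphic on the closed disc and vanishes at the zero of $g$. Hence $\nu_s$ is a probability measure whose first $n$ moments do not depend on $s$. By \eqref{factor} and the chain rule, $(1-\sigma\epsilon_nu)|g'|=|b'|(1-r^2)/(1+r^2)$ on the circle. Since $\Theta(\rho)=-r^2$,
\[
\int(1-\sigma\epsilon_nu)\,d\nu_s=\frac{1-r^2}{1+r^2}\cdot\frac{1-sr^2}{1+sr^2}.
\]
This tends to $1$ as $s\to-1$ and to $1-\epsilon_n^2$ as $s\to1$. Take weak limit points, and reduce their supports by applying Carath\'eodory's theorem to $(x,\ldots,x^n,u(x))$.
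\end{proof}

The second lemma is a quantitative case of the Runge--Walsh theorem on approximation over disjoint compact sets (Walsh, 1935).

\begin{lemma}\label{lem:runge}
Let $0<\delta\le B$, $\delta-B/2\le\alpha\le B$ and $0<\varepsilon\le1/2$. Define
\[
K_0=\{|\zeta|\le B,\ \re\zeta\le\alpha-\delta\},\quad K_1=\{|\zeta|\le B,\ \re\zeta\ge\alpha+\delta\},\quad
\Gamma=\cosh\frac{\pi(1+\varepsilon)B}{2(1-\varepsilon)\delta}.
\]
For every $m\ge1$ there is a polynomial $h(\zeta)=\sum_{j<m}h_j\zeta^j$ with
\[
\sup_{K_0\cup K_1}|h-1_{K_1}|\le\frac{2B}{\varepsilon\delta}(1+\varepsilon)^{-m/\Gamma}
\qquad\text{and}\qquad \sum_j|h_j|B^j\le C^m,
\]
where $C$ is an absolute constant.
\end{lemma}

\begin{proof}
Let $h$ be a best uniform approximation to $1_{K_1}$. By the Hahn--Banach and Riesz theorems, its error equals $|\mu(K_1)|$ for some complex measure $\mu$ on $K_0\cup K_1$ that has total variation at most one and annihilates polynomials of degree less than $m$. Put
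\[
F(z)=\int\frac{d\mu(\zeta)}{z-\zeta}=\int\frac{(\zeta/z)^m}{z-\zeta}\,d\mu(\zeta),\qquad B'=(1+\varepsilon)B,\qquad \delta'=(1-\varepsilon)\delta .
\]
Then $\varepsilon\delta|F|\le(1+\varepsilon)^{-m}$ for $|z|\ge B'$, and $\varepsilon\delta|F|\le1$ for $|\re z-\alpha|\le\delta'$. On the rectangle $|\re z-\alpha|\le\delta'$, $|\im z|\le B'$, the maximum principle gives
\[
\log(\varepsilon\delta|F(z)|)\le-\frac{m\log(1+\varepsilon)}{\Gamma}\cos\frac{\pi(\re z-\alpha)}{2\delta'}\cosh\frac{\pi\im z}{2\delta'} .
\]
Therefore $\varepsilon\delta|F|\le(1+\varepsilon)^{-m/\Gamma}$ on the boundary of $[\alpha,B']\times[-B',B']$. This contour has length at most $11B$, and the integral of $F$ along it is $2\pi\ii\,\mu(K_1)$. This proves the error bound.

The error is also at most one, so $|h|\le1$ on $[-B,-B/2]\subset K_0$. Expanding $h$ in the Chebyshev polynomials of that interval gives the coefficient bound.
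\end{proof}

\section*{Appendix 2: Proofs}

We begin with two lemmas that serve all the upper bounds. The variance inequality in the first is a relative of the Gaussian H\"older inequality of Chen, Dafnis and Paouris (2015).

\begin{lemma}\label{lem:select}
Let $R\le p/2$, and suppose that window statistics of cost $V$ exist for $2\le w\le R+1$. Then the selector \eqref{selector} errs with probability at most $32\kappa R(R+1)V/(\theta^2p)$ on $\bigcup_{k\le R}\calU_k$.
\end{lemma}

\begin{proof}
Let $f_1,f_2,\ldots$ be square integrable functions of disjoint sets of columns of $\bfX$. We first show that $\Var(\sum_jf_j)\le\kappa\sum_j\Var f_j$. Write $\bfX=\bfX'+\kappa^{-1/2}\mathbf N$, where $\mathbf N$ is a standard Gaussian matrix independent of the Gaussian matrix $\bfX'$. The covariance of $\bfX'$ has norm at most $1-1/\kappa$.

The function $g_j=\bbE(f_j\mid\bfX')$ depends on the corresponding columns of $\bfX'$, and its gradient is $\kappa^{1/2}\bbE(f_j\mathbf N\mid\bfX')$. Bessel's inequality gives $\|\nabla g_j\|^2\le\kappa\Var(f_j\mid\bfX')$. By the Gaussian Poincar\'e inequality,
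\[
\Var\Big(\sum_jg_j\Big)\le(\kappa-1)\sum_j\bbE\Var(f_j\mid\bfX').
\]
The $f_j$ are independent given $\bfX'$, so adding the conditional variance proves the claim.

The windows of length $l+1$ split into $l+1$ families of disjoint windows. Hence $\Var\bar S_l\le\kappa(l+1)V/(p-l)$. For $\Omega\in\calU_k$, identity \eqref{corner} gives $\bbE\bar S_l\le\theta/4$ for $l>k$. If $k\ge1$, it also gives $\bbE\bar S_k\ge3\theta/4$, by (A2) and (A3). Now apply Chebyshev's inequality and a union bound over $k\vee1\le l\le R$.
\end{proof}

\begin{lemma}\label{lem:window}
Let $B,\alpha,\delta,\varepsilon,\Gamma$ be as in Lemma \ref{lem:runge}. Suppose that, for every $\Sigma$ with spectrum in $\calI$, the number $\zeta$ in \eqref{tilt} lies in $K_0$ when $\omega\le0$ and in $K_1$ when $\omega\ge\beta$. Put $D_0=\prod_i(1+t_i)^{-w/2}$ and $A^2=\sum_i\|v_i\|^2$. Then there is a window statistic whose cost satisfies
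\[
\log V\le C_\varepsilon\,\Gamma\,\log\frac{2B}{\theta\delta D_0}\,\log\Big(2+\frac{A^2}{B}\Big),
\]
where $C_\varepsilon$ depends only on $\varepsilon$.
\end{lemma}

\begin{proof}
Lemma \ref{lem:runge} provides $h$ with error at most $\eta=\theta D_0/16$ and with $m\le C_\varepsilon\Gamma\log\{2B/(\theta\delta D_0)\}$. Define
\[
S_+=W\re\sum_{j<m}\frac{h_jG^{2j}}{(2j-1)!!}.
\]
By \eqref{tilt}, $\bbE S_+=D_\Sigma\re h(\zeta)$, where the weight $D_\Sigma$ lies in $[D_0,1]$. Let $S_-$ be the same statistic computed after changing the sign of the last coordinate. This reverses the sign of $\omega$ and preserves $D_\Sigma$. Put $S=2(S_++S_-)/D_0$.

If $\omega=0$, then $|\bbE S|\le4\eta/D_0=\theta/4$. If $|\omega|\ge\beta$, then $\bbE S\ge2(1-2\eta)\ge1$. Finally, $|G|^2$ is a weighted sum of $\chi_1^2$ variables with total weight at most $A^2$, so
\[
\bbE|G|^{4j}\le(4j-1)!!\,A^{4j}\le\{(2j-1)!!\,(2A^2)^j\}^2 .
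\]
Since $W\le1$, we obtain $(\bbE S^2)^{1/2}\le4D_0^{-1}C^m(1\vee2A^2/B)^m$.
\end{proof}

Below we write $e_\pm=(e_1\pm e_w)/\sqrt2$, so that $e_+^T\Sigma^{-1}e_+-e_-^T\Sigma^{-1}e_-=2\omega$.

\begin{proof}[Proof of Theorem \ref{thm:one}]
Let $v=\ii e_++e_-$, so that $v^Tv=0$ and $\|v\|^2=2$. Take $t_1=t=2\kappa^2/(\varepsilon\beta)$ and $v_1=tv$, and let $t_i$ and $v_i$ vanish for $i>1$. With $\Lambda=\Sigma^{-1}$,
\[
t^2\Sigma(I+t\Sigma)^{-1}=tI-\Lambda+\Lambda^2(\Lambda+tI)^{-1},
\]
and hence $|\zeta+v^T\Lambda v|\le\varepsilon\beta$. Moreover, $\re(-v^T\Lambda v)=2\omega$ and $|v^T\Lambda v|=|v^T(\Lambda-\bar\kappa I)v|\le\kappa-1$. Lemma \ref{lem:window} therefore applies with $B=\kappa-1+\varepsilon\beta$, $\alpha=\beta$ and $\delta=(1-\varepsilon)\beta$. It gives
\begin{equation}\label{costone}
\log V\le Cw\log^2(2+1/\beta)\,\exp\Big\{\frac{\pi(1+\varepsilon)(\kappa-1+\varepsilon\beta)}{2(1-\varepsilon)^2\beta}\Big\},
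\end{equation}
where $C$ depends only on $\kappa,\theta,\varepsilon$. With $\varepsilon=1/2$ and $\beta$ fixed, $\log V$ is at most a constant times $w$. Thus $V\le p^{1/4}$ for $w\le c\log p+1$ and large $p$, and Lemma \ref{lem:select} completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:price}]
In this proof, no constant depends on $\beta$. For $n=1$, the upper bound follows from \eqref{costone} and Lemma \ref{lem:select}, since $\varepsilon$ is arbitrary.

\emph{Lower bound for $n=1$.} Fix $\varepsilon>0$, and put $\gamma=(1+\varepsilon)\beta$ and $q=\pi/\{2(1+2\varepsilon)\beta\}$. Then $q\gamma$ is a constant below $\pi/2$. For a constant $\eta\in(0,1)$, let $f(s)=\exp(-\eta\cosh qs)$. If $s$ is real and $|z-s|\le\gamma$, then $\re\cosh qz\ge c_1\cosh qs$ and $|\cosh qz|\le5\cosh qs$, where $c_1=e^{-q\gamma}\cos q\gamma$. Cauchy's estimate, applied to $f$ and to $f-1$, gives for $j\ge1$
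\[
|f^{(j)}(s)|\le j!\,\gamma^{-j}f_*(s),\qquad f_*(s)=\min\{5\eta\cosh qs,\ \exp(-c_1\eta\cosh qs)\}.
\]
Since $4^j(j!)^2/(2j)!\le2j+1$, the function
\[
g(s,s')=\sum_{j\ge1}\frac{(2\beta)^{2j}}{(2j)!}f^{(j)}(s)f^{(j)}(s')
\]
satisfies $|g(s,s')|\le C_\varepsilon f_*(s)f_*(s')$. The numbers $q\int f$ and $q\int f_*$ do not depend on $\beta$. As $\eta\to0$, the first diverges and the second stays bounded. We may therefore fix $\eta$ so that $\iint|g|\le(\int f)^2/(8\kappa)$.

Let $\Omega(s,s',a)$ be the symmetric $2\times2$ matrix with diagonal $(\bar\kappa+s,\bar\kappa+s')$ and off-diagonal entry $a$. Write $g=g^+-g^-$, and define positive measures in $(s,s',a)$ by
\[
m_0=\{f(s)f(s')+g^+\}\,ds\,ds'\otimes\delta_0,\qquad
m_1=f(s)f(s')\,ds\,ds'\otimes\frac{\delta_\beta+\delta_{-\beta}}2+g^-\,ds\,ds'\otimes\delta_0 .
\]
Integration by parts gives $\int f^{(j)}(s)e^{-sy}ds=y^j\int f(s)e^{-sy}ds$. Summing the power series of $\cosh(\beta x_1x_2)$, we obtain
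\begin{equation}\label{wave}
\int e^{-x^T\Omega x/2}\,dm_0=\int e^{-x^T\Omega x/2}\,dm_1\qquad\text{for all }x\in\bbR^2 .
\end{equation}

Now restrict both measures to $|s|,|s'|\le s_0=(\kappa-1)/2-\beta$, where (A1) holds. Put $L=c_1\eta\cosh qs_0$. For small $\beta$, both $f(s)$ and $f_*(s)$ are at most $e^{-L|s|/s_0}$ when $|s|\ge s_0$. If $\|x\|^2\le L/(2s_0)$, the integrand in \eqref{wave} is at most $e^{-\|x\|^2/2}e^{L(|s|+|s'|)/(4s_0)}$. For such $x$, the restriction changes each side by at most $Ce^{-L/2}e^{-\|x\|^2/2}$. For all other $x$, each restricted side is at most $Ce^{-\|x\|^2/2}$. So the restricted sides differ by at most $Ce^{-cL}$ in $L^1(dx)$, and each has integral at least $cq^{-2}$.

Take priors proportional to $\det(\Omega)^{-1/2}$ times the restricted measures. Their marginal densities are the normalized restricted sides of \eqref{wave}, so $\mathrm{TV}\le e^{-c_2L}$ for some $c_2>0$ and small $\beta$. By the choice of $\eta$, the second prior gives probability at least $2/3$ to $|a|=\beta$.

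Let $p=2\lfloor e^{c_2L/2}\rfloor$, and draw $p/2$ diagonal blocks independently from either prior. The first product prior lives on $\calU_0$. The second gives $\calU_1$ probability $1-o(1)$, because $\theta\le1/4$. The marginal laws are $o(1)$ apart, so $\calE(p,R)\ge1/2-o(1)$ and $p^*(\beta)>p$. Finally,
\[
\log\log p=\log L+O(1)=\frac{\pi(\kappa-1)}{4(1+2\varepsilon)\beta}+O(1).
\]

\emph{The case $n\ge2$.} For $w\le R+1$, let $H(x)=\int_{\|\xi\|\le a}\xi_1\xi_w\cos(\xi^Tx)\,d\xi$. Then $|H|\le Ca^{w+2}$ and
\[
\bbE H(X_1)=(2\pi)^{w/2}\det(\Sigma)^{-1/2}\omega+O(e^{-a^2/(4\kappa)}).
\]
Choose $a^2=C\log(1/\beta)$ so that the remainder is at most $\theta\beta/2$. Then $H(X_1)H(X_2)/\beta^2$ is a window statistic of cost $\beta^{-4+o(1)}$, and Lemma \ref{lem:select} gives the upper bound.

For the lower bound, compare $\bar\kappa I_p$ with $p/2$ diagonal blocks \eqref{pair} whose off-diagonal entries have independent random signs. With $b=\beta/\bar\kappa$, the chi-square divergence for one block is
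\[
\tfrac12(1-b^2)^n\{1+(1-4b^2)^{-n/2}\}-1=O(\beta^4).
\]
The two laws are therefore within total variation $1/4$ when $p\le c\beta^{-4}$.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:threshold}(i)]
Let $P_\sigma(x)=\sum_{j=0}^nc_{\sigma j}x^j$ be as in Lemma \ref{lem:extremal}(a), and put $L(\Sigma)=\sum_\sigma\sigma\,e_\sigma^TP_\sigma(\Sigma)e_\sigma$. Since $\sum_\sigma\sigma\,e_\sigma^Tu(\Sigma)e_\sigma=4\omega/(\kappa-1)$, that lemma gives
\[
\frac{4\omega}{\kappa-1}\le L(\Sigma)\le\frac{4\{(1-\epsilon_n^2)\omega+\beta_n\}}{\kappa-1}.
\]
The values of $L$ for $\omega\le0$ and for $\omega\ge\beta$ are thus separated by a gap of length $4\delta$, where $\delta=(\beta-\beta_n)/(\kappa-1)$. We now realize $L$, up to a constant and a small error, as $\re\zeta$.

Put $q_\sigma(t)=\sum_{j=1}^n(-1)^{j-1}c_{\sigma j}t^{n-j}$ and $M(t)=\Sigma(I+t\Sigma)^{-1}$. The coefficient of $t^{n-1}$ in $q_\sigma(t)M(t)$ is $P_\sigma(\Sigma)-c_{\sigma0}I$. Because $q_+(0)q_-(0)>0$, there are holomorphic functions $g_\sigma$ near zero with $g_\sigma^2=\sigma q_\sigma$, and $g_+g_-$ is purely imaginary for small real $t$. Let $v(t)=g_+(t)e_++g_-(t)e_-$ and
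\[
f(t)=v(t)^TM(t)v(t)=\sum_\sigma\sigma q_\sigma(t)\,e_\sigma^TM(t)e_\sigma+2g_+(t)g_-(t)\,e_+^TM(t)e_- .
\]
The coefficient $f_{n-1}$ of $t^{n-1}$ in $f$ has real part $L(\Sigma)-c_{+0}+c_{-0}$. The function $f$ is holomorphic and bounded on a disc around zero, and neither the radius nor the bound depends on $w$ or $\Sigma$.

Take $t_i=ic_1/w$ for $i=1,\ldots,n$, and $v_i=v(t_i)\{\prod_{i'\ne i}(t_i-t_{i'})\}^{-1/2}$ with any choice of square root. Then $\zeta$ is a divided difference of $f$:
\[
\zeta=\sum_{i=1}^n\frac{f(t_i)}{\prod_{i'\ne i}(t_i-t_{i'})}=\frac1{2\pi\ii}\oint\frac{f(t)\,dt}{\prod_i(t-t_i)}=f_{n-1}+O(c_1).
\]
Fix $c_1$ so small that the last term is at most $\delta$ in modulus. Lemma \ref{lem:window} then applies with $B,\alpha,\delta$ that do not depend on $w$. Since $D_0\ge c$ and $A^2\le Cw^{n-1}$, the cost is at most $w^C$. Lemma \ref{lem:select} completes the proof.
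\end{proof}

Part (ii) rests on the following construction.

\begin{lemma}\label{lem:block}
Let $\beta<\beta_n$. There are $\beta'\ge\beta$ and $c,C>0$ with the following property. For all integers $s\ge1$ and $m\ge C\vee10(n+1)s$, there are priors $\Pi^0$ and $\Pi^1$ on the precision matrix of a centered Gaussian vector $(U,Z,V)\in\bbR^s\times\bbR^m\times\bbR^s$ such that:
\begin{itemize}
\item[(a)] condition (A1) holds under both priors;
\item[(b)] the $(U,V)$ block of the precision matrix is $0$ under $\Pi^0$ and $\beta'I_s$ under $\Pi^1$;
\item[(c)] the two marginal laws of $n$ observations are within total variation $Ce^{-cm}$.
\end{itemize}
\end{lemma}

\begin{proof}
\emph{Step 1: regressions with matching moments.} By continuity, there is $\kappa'\in(1,\kappa)$ whose critical value still exceeds $\beta$. Apply Lemma \ref{lem:extremal}(b) with $\kappa'$, and multiply all atoms by a common factor in $(\kappa'/\kappa,1)$. This gives measures $\nu_\sigma^\tau$, $\tau\in\{0,1\}$, on the open interval $(1/\kappa,1)$. The first $n$ moments of $\nu_\sigma^0$ and $\nu_\sigma^1$ agree, and the numbers $d_\sigma(\tau)=(\int x^{-1}d\nu_\sigma^\tau)^{-1}$ satisfy
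\begin{equation}\label{ends}
d_+(0)=d_-(0),\qquad \beta':=\frac12\Big\{\frac1{d_+(1)}-\frac1{d_-(1)}\Big\}\ge\beta .
\end{equation}

Any such $\nu$ is the spectral measure of the diagonal matrix of its atoms at the unit vector $e$ formed by the square roots of its weights. Complete $e$ to an orthonormal basis that diagonalizes the compression of this matrix to $e^\perp$. In that basis, with suitable signs, the matrix is the covariance of $(Y,(Z_j)_j)$, where
\begin{equation}\label{reg}
Y=\sum_j(a_j/\lambda_j)^{1/2}Z_j+d^{1/2}N,\qquad Z_j\sim N(0,\lambda_j),\quad N\sim N(0,1).
\end{equation}
Here $N$ and the $Z_j$ are independent, there are at most $n+1$ indices $j$, and $a_j\ge0$, $\lambda_j\in(1/\kappa,1)$ and $1/d=\int x^{-1}d\nu$. The Schur complement formula gives
\begin{equation}\label{schur}
\Big(\int\frac{d\nu(x)}{1+tx}\Big)^{-1}=1+t\Big(d+\sum_j\frac{a_j}{1+t\lambda_j}\Big).
\end{equation}

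Let $J_\sigma$ be the disjoint union of the index sets arising from $\nu_\sigma^0$ and $\nu_\sigma^1$. Let $a_j(\tau)$ be the coefficient from $\nu_\sigma^\tau$, or zero if $j$ comes from the other measure. Add to $J_+$ a further $n+1$ indices, with distinct $\lambda_j\in(1/\kappa,1)$ and zero coefficients. The disjoint union $J=J_+\cup J_-$ has at most $5(n+1)$ elements.

Next add one small positive constant to all $a_j(0)$ and $a_j(1)$. By continuity, there is then $\eta>0$ such that, for $\tau\in\{0,1\}$ and $\|a-a(\tau)\|\le\eta$, the vector $a$ is positive and the covariance in \eqref{reg}, with index set $J_\sigma$ and $d=d_\sigma(\tau)$, has spectrum in $\calI$. Extend $a_j(\tau)$ and $d_\sigma(\tau)$ linearly to $\tau\in[0,1]$, and call their slopes $\dot a_j$ and $\dot d_\sigma$. Comparing Taylor coefficients up to order $n$ in \eqref{schur} shows that
\begin{equation}\label{quad1}
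\dot d_\sigma f(0)+\sum_{j\in J_\sigma}\dot a_jf(\lambda_j)=0\qquad\text{for every polynomial $f$ of degree at most }n-1 .
\end{equation}
By Lagrange interpolation, there are also real numbers $\ell_j$ such that
\begin{equation}\label{quad2}
\sum_{j\in J}\ell_jf(\lambda_j)=f(0)\qquad\text{for every polynomial $f$ of degree at most }n .
\end{equation}

\emph{Step 2: the block and two identities.} Put $K=\lfloor m/(8|J|)\rfloor$, and let $M\in\{0,1,\ldots\}^J$ satisfy $|M|=\sum_jM_j\le K$. Given $(\tau,a,M)$, form one observation from the following independent pieces:
\begin{itemize}
\item for each $l\le s$ and each $\sigma$, a copy of \eqref{reg} with index set $J_\sigma$, $d=d_\sigma(\tau)$ and response $Y_{l\sigma}$;
\item for each $j\in J$, a further $2(K-M_j)$ variables with law $N(0,\lambda_j)$;
\item a further $m-(s+2K)|J|+2|M|$ standard normal variables. This number is at least $m/4$.
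\end{itemize}
Let $\widetilde Z\in\bbR^m$ collect all variables other than the responses. For an orthogonal matrix $O$, set
\[
U_l=\frac{Y_{l+}+Y_{l-}}{\sqrt2},\qquad V_l=\frac{Y_{l+}-Y_{l-}}{\sqrt2},\qquad Z=O\widetilde Z .
\]
Given $Z$, the responses are independent with variances $d_\sigma(\tau)$. The $(U,V)$ block of the precision matrix is therefore $\frac12\{1/d_+(\tau)-1/d_-(\tau)\}I_s$. By \eqref{ends}, properties (a) and (b) hold whenever $\tau\in\{0,1\}$ and $\|a-a(\tau)\|\le\eta$.

Both priors draw $O$ from the Haar measure, independently of $(a,M)$. For a sample of size $n$, let $\bfY$ be the matrix of responses and let $\mathbf G=(\widetilde Z_i^T\widetilde Z_{i'})_{i,i'\le n}$ be the Gram matrix. By Haar invariance, the data are obtained from $(\bfY,\mathbf G)$ through a Markov kernel that does not depend on $(\tau,a,M)$. So it is enough to compare mixtures of the laws $Q^+(\tau,a,M)$ of $(\bfY,\mathbf G)$.

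Let $Q(\tau,a,M)$ be the same law with two of the further standard normal variables omitted. For a positive semidefinite $n\times n$ matrix $T$, put $D(\lambda)=\det(I+\lambda T)$. A Gaussian integration shows that the transform $\bbE\exp\{\ii\sum_{l,\sigma}\xi_{l\sigma}^T\bfY_{l\sigma}-\tr(T\mathbf G)/2\}$ of $Q(\tau,a,M)$ equals
\[
\psi(T)\prod_{j\in J}\Big\{\frac{D(\lambda_j)}{D(1)}\Big\}^{M_j}
\exp\Big[-\frac12\sum_{l,\sigma}\xi_{l\sigma}^T\Big\{d_\sigma(\tau)I+\sum_{j\in J_\sigma}a_j(I+\lambda_jT)^{-1}\Big\}\xi_{l\sigma}\Big],
\]
where $\psi$ does not depend on $(\tau,a,M)$. The transform of $Q^+$ is this expression divided by $D(1)$.

The polynomial $D(\lambda)$ has degree at most $n$, and $D(0)=1$. The adjugate $D(\lambda)(I+\lambda T)^{-1}$ has degree at most $n-1$ and equals $I$ at zero. Applying \eqref{quad2} and \eqref{quad1}, we obtain for $|M|<K$
\begin{gather}
\sum_j\ell_j\,Q(\tau,a,M+e_j)=Q^+(\tau,a,M),\label{id1}\\
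\sum_j(\ell_j\partial_\tau+\dot a_j\partial_{a_j})\,Q(\tau,a,M+e_j)=0 .\label{id2}
\end{gather}
The derivatives here are finite signed measures, because for positive $a$ the law $Q$ is the image, under a fixed map, of a smooth nondegenerate Gaussian family. Such measures are determined by their transforms.

\emph{Step 3: the priors.} Fix a compact box $\calA\subset(0,\infty)^J$ that contains the $\eta$-neighborhood of the segment $\{a(\tau)\}$. Put $y(z)=\sum_j\ell_jz_j$. For $L,\mu>0$, define weights $\pi(\tau,a,M)$ by the generating function $\sum_M\pi(\tau,a,M)z^M=\Phi(\tau,a;z)$, where
\[
\Phi=\Big(\frac L{2\pi}\Big)^{|J|/2}\exp\Big[-\frac L2\sum_j\big\{y(z)(a_j-a_j(0))-\tau\dot a_jz_j\big\}^2+\mu\sum_{j,j'}(z_jz_{j'}-1)\Big].
\]
The operator $y(z)\partial_\tau+\sum_j\dot a_jz_j\partial_{a_j}$ annihilates each expression in braces, and hence $\Phi$. Comparing coefficients gives
\begin{equation}\label{id3}
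\sum_{j:M_j\ge1}(\ell_j\partial_\tau+\dot a_j\partial_{a_j})\,\pi(\tau,a,M-e_j)=0\qquad\text{for every }M .
\end{equation}

The exponent in $\Phi$ has the form $\sum_{j,j'}\mu_{jj'}z_jz_{j'}-\mu|J|^2$, where $|\mu_{jj'}-\mu|\le C_1L$ for $a\in\calA$ and $\tau\in[0,1]$. Choose $L=K/(16C_1|J|^2)$ and $\mu=C_1L$. Then $0\le\mu_{jj'}\le2\mu$, so all the weights are nonnegative on $\calA$.

Since $\sum_j\ell_j=1$, setting $z=(1,\ldots,1)$ shows that $\sum_M\pi(\tau,a,M)$ is the $N(a(\tau),I/L)$ density. Given $a\in\calA$, the variable $|M|/2$ is Poisson with mean $\sum_{j,j'}\mu_{jj'}\le K/8$. The event
\[
\|a-a(\tau)\|\le\eta,\qquad |M|<K
\]
therefore has mass between $1-Ce^{-cm}$ and $1$. For $\tau\in\{0,1\}$, let $\Pi^\tau$ draw $(a,M)$ from the weights restricted to this event and normalized.

\emph{Step 4: interpolation.} Fix a measurable set of values of $(\bfY,\mathbf G)$, and let $Q$ and $Q^+$ now denote its probabilities. Define
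\[
H(\tau)=\sum_{|M|<K}\int_\calA\pi(\tau,a,M)\,Q^+(\tau,a,M)\,da .
\]
By Step 3, $H(0)$ and $H(1)$ are within $Ce^{-cm}$ of the marginal probabilities of this set under $\Pi^0$ and $\Pi^1$. By \eqref{id1} and \eqref{id2},
\[
H'(\tau)=\sum_{|M|<K}\sum_j\int_\calA\big\{\ell_j\,\partial_\tau\pi(M)\,Q(M+e_j)-\dot a_j\,\pi(M)\,\partial_{a_j}Q(M+e_j)\big\}\,da ,
\]
where the arguments $\tau$ and $a$ are suppressed. Integrate the second term by parts, and collect the interior terms that have the same $M'=M+e_j$. For $1\le|M'|\le K$, every $j$ with $M'_j\ge1$ occurs, so these terms cancel by \eqref{id3}.

Only the boundary terms remain. Since $0\le Q\le1$ and $\pi\ge0$, they are bounded by $\max_j|\dot a_j|$ times the integral of the $N(a(\tau),I/L)$ density over $\partial\calA$. This is at most $Ce^{-cm}$. Hence $|H(1)-H(0)|\le Ce^{-cm}$, uniformly in the set and in $s$, which proves (c).
\end{proof}

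\begin{proof}[Proof of Theorem \ref{thm:threshold}(ii)]
Put $s=\lfloor k/\{12(n+1)\}\rfloor$ and $m=k-s-2$. For large $p$, these satisfy the hypothesis of Lemma \ref{lem:block}. Arrange a block of length $k+s$ in the order
\[
U_1,\ldots,U_s,\ *,\ Z_1,\ldots,Z_m,\ *,\ V_1,\ldots,V_s,
\]
where each $*$ is an independent standard normal variable. Then $U_l$ and $V_l$ are at distance $k$, and every other nonzero precision entry is within distance $k-2$ of the main diagonal.

Fill the first half of the coordinates with independent blocks drawn from $\Pi^\tau$. For large $p$, they contain at least $p/\{40(n+1)\}$ pairs $(U_l,V_l)$. In the second half, place at least $p/5$ independent pairs \eqref{pair} at distance $k-1$. Let all unused coordinates be independent standard normal variables.

The resulting matrix lies in $\calU_{k-1}$ for $\tau=0$ and in $\calU_k$ for $\tau=1$. The two marginal laws of $\bfX$ are within total variation $Cpe^{-ck}$, which tends to zero when $k/\log p$ exceeds a large enough constant. The two errors of any test sum to at least one minus this distance.
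\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:bayes}]
We use the least favorable prior argument of Wald (1950), with squared loss. For $\Pi=(\Pi_0,\ldots,\Pi_R)$, put
\[
J(\Pi)=\inf_q\sum_{k=0}^R\int\bbE_\Omega\|q(\bfX)-e_k\|^2\,\Pi_k(d\Omega),
\]
where $q$ ranges over measurable maps into the probability simplex on $\{0,\ldots,R\}$. The infimum is attained by the posterior $q_\Pi=(\pi(k\mid\bfX))_k$. Taking $q=e_{\widehat k}$ shows that $J\le2(R+1)\calE(p,R)$.

The sets $\calU_k$ are compact, and $\bbP_\Omega$ is continuous in total variation. Thus $J$ is an infimum of weakly continuous functions on a compact set, and it has a maximizer $\Pi$. Fix any $\Omega_k\in\calU_k$, and let $\Pi_k^t=(1-t)\Pi_k+t\delta_{\Omega_k}$. Then
\[
J(\Pi)\ge J(\Pi^t)\ge(1-t)J(\Pi)+t\sum_k\bbE_{\Omega_k}\|q_{\Pi^t}-e_k\|^2 .
\]
As $t\to0$, $q_{\Pi^t}\to q_\Pi$ pointwise. Dominated convergence gives
\[
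\sum_k\bbE_{\Omega_k}\|q_\Pi-e_k\|^2\le2(R+1)\calE(p,R).
\]

We may assume that $R\le p^{1/20}$. By Theorems \ref{thm:one} and \ref{thm:threshold}(i), the right side is at most $p^{-2/5}$ for large $p$. The Cauchy--Schwarz inequality then gives the posterior bound. In both testing problems, the corresponding ratio of posterior probabilities, false hypothesis over true, is therefore $O_P(p^{-1/5})$. The remaining factor in each Bayes factor lies in $[1/R,R]$, which proves the stated rates.
\end{proof}

\section*{References}
\begingroup
\small\setlength{\parindent}{0pt}\setlength{\parskip}{3pt}

Akhiezer, N. I. (1956). \emph{Theory of Approximation}. Ungar.

An, B., Guo, J. and Liu, Y. (2014). Hypothesis testing for band size detection of high-dimensional banded precision matrices. \emph{Biometrika} 101, 477--483.

Banerjee, S. and Ghosal, S. (2014). Posterior convergence rates for estimating large precision matrices using graphical models. \emph{Electron. J. Statist.} 8, 2111--2137.

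Bickel, P. J. and Levina, E. (2008). Regularized estimation of large covariance matrices. \emph{Ann. Statist.} 36, 199--227.

Cai, T. T. and Low, M. G. (2011). Testing composite hypotheses, Hermite polynomials and optimal estimation of a nonsmooth functional. \emph{Ann. Statist.} 39, 1012--1041.

Chen, W.-K., Dafnis, N. and Paouris, G. (2015). Improved H\"older and reverse H\"older inequalities for Gaussian random vectors. \emph{Adv. Math.} 280, 643--689.

Cheng, G., Zhang, Z. and Zhang, B. (2017). Test for bandedness of high-dimensional precision matrices. \emph{J. Nonparametr. Stat.} 29, 884--902.

Ding, X. and Zhou, Z. (2020). Estimation and inference for precision matrices of nonstationary time series. \emph{Ann. Statist.} 48, 2455--2477.

Kong, W. and Valiant, G. (2018). Estimating learnability in the sublinear data regime. arXiv:1805.01626.

Lee, K. and Lee, J. (2017). Estimating large precision matrices via modified Cholesky decomposition. arXiv:1707.01143.

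Lee, K. and Lin, L. (2018). Bayesian bandwidth test and selection for high-dimensional banded precision matrices. arXiv:1804.08650.

Lepski, O., Nemirovski, A. and Spokoiny, V. (1999). On estimation of the $L_r$ norm of a regression function. \emph{Probab. Theory Related Fields} 113, 221--253.

Lu, J. (2026). Optimal linear functional estimation for proportionally high-dimensional linear models. arXiv:2610.06875.

Neyman, J. and Scott, E. L. (1948). Consistent estimates based on partially consistent observations. \emph{Econometrica} 16, 1--32.

Saad, Y. (2003). \emph{Iterative Methods for Sparse Linear Systems}, 2nd ed. SIAM.

Tran, N., Abramenko, O. and Jung, A. (2017). On the sample complexity of graphical model selection from non-stationary samples. arXiv:1701.04724.

Wald, A. (1950). \emph{Statistical Decision Functions}. Wiley.

Walsh, J. L. (1935). \emph{Interpolation and Approximation by Rational Functions in the Complex Domain}. American Mathematical Society.

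Yu, G. and Bien, J. (2017). Learning local dependence in ordered data. \emph{J. Mach. Learn. Res.} 18(42), 1--60.

Zhang, Q., Zheng, Y. and Honorio, J. (2020). Meta learning for support recovery in high-dimensional precision matrix estimation. arXiv:2006.12598.

Zhang, T. and Wu, W. B. (2012). Inference of time-varying regression models. \emph{Ann. Statist.} 40, 1376--1402.

\endgroup

\end{document}
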